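# THE PRICE OF AN UNKNOWN STRONG CONVEXITY MODULUS FOR THE GOLDEN RATIO PRIMAL-DUAL ALGORITHM

Claude

*Autonomous unpublished manuscript*

**Abstract:** Chang and Yang proved that an accelerated golden ratio primal-dual algorithm (GRPDA) for minimizing $g(x)+f(Kx)$ reduces function value residual and constraint violation at the rate $\mathcal O(1/N^2)$ when $g$ is $\gamma$-strongly convex. They remarked that a variant does not need to know $\gamma$. We determine how much of the optimal guarantee is lost when $\gamma$ is known only up to a factor $\Gamma$ and all parameters are fixed before the run. For $N\ge\sqrt\Gamma$, every full-splitting method with predetermined coefficients loses a factor of order at least $\sqrt\Gamma$, already on quadratic problems with two variables and one constraint. For large $N$, GRPDA with explicit $N$-dependent stepsizes matches this bound. When $f$ is Lipschitz continuous, the optimal loss among predetermined GRPDA stepsizes satisfying a stability condition drops to order $\log^2\Gamma$. In that class we characterize all attainable asymptotic losses, up to constants, by a Kraft-type inequality. We also show that no single infinite stable stepsize sequence gives averaged iterates the rate $\mathcal O(1/N^2)$ for every $\gamma$.

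**Key words:** *golden ratio, primal-dual algorithm, strong convexity, lower bound, oblivious method, stepsize schedule*

**Mathematics Subject Classification:** *49M29, 65K10, 65Y20, 90C25*

## 1 Introduction

Let $f:\mathbb R^p\to(-\infty,+\infty]$ and $g:\mathbb R^q\to(-\infty,+\infty]$ be closed proper convex functions, with $g$ strongly convex of modulus $\gamma>0$, and let $K\in\mathbb R^{p\times q}$. We study the problem

$$\min_x\ \mathcal P(x):=g(x)+f(Kx) \tag{1.1}$$

and its constrained form

$$\min_{x,w}\ \{\Phi(x,w):=g(x)+f(w)\ \text{ s.t. }\ Kx-w=0\}. \tag{1.2}$$

Their common optimal value is denoted by $\Phi^*$. Suppose that $\|K\|\le L$, that (1.2) has a multiplier of norm at most $M$, and that we start from the minimizer of $g$. Primal-dual methods that know $\gamma$ then reach an accuracy of order $L^2M^2/(\gamma N^2)$ in $N$ iterations. We ask how close to this benchmark one can stay without knowing $\gamma$.

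### 1.1 Notation

We write $\mathrm{Prox}_h$, $h^*$ and $\partial h$ for the proximal mapping, conjugate and subdifferential of $h$, and $\iota_C$ for the indicator function of a set $C$. Also, $t_+=\max\{t,0\}$. A parameter $\psi\in(1,(1+\sqrt5)/2]$ is fixed throughout, and

$$\theta:=1-1/\psi,\qquad \beta:=1/(2\theta),\qquad n_0:=\lceil 43/\theta\rceil .$$

The symbol $C_\psi$ stands for positive constants depending only on $\psi$.

### 1.2 Related algorithms

GRPDA was introduced by Chang and Yang [6], building on the convex combination technique of Malitsky [10]. Started from $z_0=x_0=0$ and $y_0=0$, it reads

$$\begin{cases}z_{n+1}=\theta x_n+(1-\theta)z_n,\\ x_{n+1}=\mathrm{Prox}_{\tau_ng}(z_{n+1}-\tau_nK^\top y_n),\\ w_{n+1}=\mathrm{Prox}_{f/\sigma_n}(y_n/\sigma_n+Kx_{n+1}),\\ y_{n+1}=y_n+\sigma_n(Kx_{n+1}-w_{n+1}).\end{cases}\tag{1.3}$$

In [7], Chang and Yang take $\sigma_n=\rho t_n$, where $t_n\ge(n+2)/2$ grows linearly and $\rho$ is proportional to $\gamma/L^2$. They prove ergodic $\mathcal O(1/N^2)$ rates for the residuals of (1.2) in [7, Theorem 3.7], and for the residual of (1.1) with Lipschitz $f$ in [7, Theorem 3.8]. The order $1/N^2$ is optimal for first-order methods [12]. The accelerated method of Chambolle and Pock [5] also takes the modulus as an input, as does the recent adaptive GRPDA in [14, Algorithm 1].

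Methods that react to their iterates can avoid this input. One example is the dual accelerated gradient method with line search for linearly constrained problems [8]. Another is grid search over restart schedules [13], which compares function values and has a squared logarithmic overhead.

We are concerned with parameters chosen in advance. Arjevani and Shamir [1] call such methods *oblivious* and prove lower bounds for them in smooth minimization. Their use of polynomial inequalities, which we follow, goes back to Nemirovsky [11]. Comparing the error with that of a tuned method follows the "price of adaptivity" of Carmon and Hinder [4]. In stochastic optimization, step decay was analyzed in [9], and Attia and Koren [2] showed that annealing mitigates a misspecified stepsize. We know of no earlier lower bound on the price of an unknown modulus for (1.1) or (1.2).

### 1.3 Motivation and contributions

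A remark after [7, Algorithm 3.1] states that if $\tau_n$ is chosen proportional to $1/(\sigma_nL^2)$, then $\gamma$ need not be known in advance. However, $\rho$ still contains $\gamma$, and Proposition 4.4 below shows that no fixed $\rho$ works for all $\gamma$. This raises the question of how far the results of [7] can be made independent of the modulus.

Call the ratio of the worst-case error to $L^2M^2/(\gamma N^2)$ the *price* at $\gamma$. Suppose that $\gamma\in[\gamma_-,\gamma_+]$, and put $\Gamma=\gamma_+/\gamma_-$. The settings of the two theorems in [7] turn out to have very different prices.

- For general $f$ and $N\ge\sqrt\Gamma$, the prices at $\gamma_-$ and $\gamma_+$ of any oblivious full-splitting method have product at least $2^{-16}\Gamma$ (Theorem 3.1). Its predetermined stepsizes, momentum coefficients, restarts and averaging weights are unrestricted.
- For $N\ge 2n_0\sqrt\Gamma$, GRPDA with explicit stepsizes has price at most $C_\psi\sqrt\Gamma$ on the whole interval (Theorem 3.4).
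- For Lipschitz $f$, consider GRPDA with predetermined stepsizes that may depend on $N$ and are stable in the sense of Definition 4.1. Asymptotic prices $\mathcal O(\pi_j)$ at the moduli $2^j$ are simultaneously attainable if and only if $\sum_j\pi_j^{-1/2}<\infty$. On an interval, the optimal price for large $N$ has order $(1+\log\Gamma)^2$ (Corollary 4.8). The lower bound allows any output in the span of the iterates. The upper bound uses a single run of (1.3), without restarts or function values.

### 1.4 Organization

Section 2 contains definitions and basic estimates. Section 3 treats general $f$, and Section 4 treats Lipschitz $f$. Section 5 concludes.

## 2 Preliminaries

Fix $L,M>0$, and let $\mathcal L(x,w,y):=\Phi(x,w)+\langle y,Kx-w\rangle$. We denote by $\mathcal G(\gamma)$ the class of problems in which $\|K\|\le L$, $g$ is $\gamma$-strongly convex, and $\mathcal L$ has a saddle point $(\bar x,\bar w,\bar y)$ with

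$$\|\bar y\|\le M,\qquad \|\bar x\|\le LM/\gamma .$$

The second bound follows from the first if the starting point $0$ minimizes $g$. The subclass in which $f$ is finite and $M$-Lipschitz on $\mathbb R^p$ is denoted by $\mathcal G^{\rm Lip}(\gamma)$.

We combine the two measures of [7] into

$$\mathcal E(x,w):=|\Phi(x,w)-\Phi^*|+M\|Kx-w\|.$$

The saddle point conditions give

$$\mathcal E(x,w)\ge\mathcal L(x,w,\bar y)-\Phi^*\ge\frac\gamma2\|x-\bar x\|^2,\qquad \Phi(x,w)-\Phi^*\ge-M\|Kx-w\|. \tag{2.1}$$

On $\mathcal G^{\rm Lip}(\gamma)$ we also have $\mathcal P(x)-\Phi^*\le\mathcal E(x,w)$ for every $w$.

For a method that returns $(\hat x,\hat w)$ after at most $N$ iterations, the price is

$$\pi_N(\gamma):=\frac{\gamma N^2}{L^2M^2}\ \sup_{\mathcal G(\gamma)}\mathcal E(\hat x,\hat w). \tag{2.2}$$

Taking the supremum over $\mathcal G^{\rm Lip}(\gamma)$ instead defines $\pi_N^{\rm Lip}(\gamma)$.

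**Definition 2.1.** An *oblivious method with $N$ iterations* starts from the zero vectors of $\mathbb R^q$ and $\mathbb R^p$ and performs a fixed finite list of operations on previously computed vectors. Each operation is one of the following:

- a linear combination with fixed real coefficients;
- an application of $\mathrm{Prox}_{\tau g}$ or $\mathrm{Prox}_{\sigma f^*}$ with a fixed positive parameter;
- a multiplication by $K$ or $K^\top$.

Each of $K$ and $K^\top$ is used at most $N$ times, and two designated vectors are returned. The list may depend on $N$, $L$, $M$, $\gamma_-$ and $\gamma_+$, but not otherwise on the problem.

By Moreau's identity, this includes (1.3) with any predetermined stepsizes and averaging weights.

**Lemma 2.2** (Markov's inequality)**.** *Let $G$ be a real polynomial of degree at most $d$ with $|G|\le B$ on $[0,a]$. Then $|G'|\le2d^2B/a$ on $[0,a]$. Consequently,*

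$$|G(-h)-G(0)|\le B\big(e^{2d^2h/a}-1\big)\quad\text{for all }h\ge0 .$$

The first statement is classical; see [3, Section 5.1]. Applying it repeatedly gives $|G^{(k)}(0)|\le(2d^2/a)^kB$, and Taylor's formula gives the second.

All our upper bounds use stepsizes with

$$\delta_n:=\frac{\tau_n}{\tau_{n-1}}\in\Big[\frac38,1\Big],\qquad \sigma_{n-1}=\frac1{3L^2\tau_n}\qquad(n\ge1). \tag{2.3}$$

We put $r_n:=3L^2\tau_n^2$ for $n\ge0$, so that $r_n=\tau_n/\sigma_{n-1}$ for $n\ge1$. The next lemma is the basic estimate of [6, 7]. We include its proof because we need to keep the last term.

**Lemma 2.3.** *Under (2.3), the iterates (1.3) satisfy, for all $(x,w,y)$ and $n\ge1$,*

$$\begin{aligned}\tau_n\big(\mathcal L(x_n,w_n,y)-\mathcal L(x,w,y_n)\big)\le{}&\beta\big(\|z_{n+1}-x\|^2-\|z_{n+2}-x\|^2\big)\\&+\frac{r_n}2\big(\|y_{n-1}-y\|^2-\|y_n-y\|^2\big)-\frac3{16}\|x_n-z_{n+1}\|^2 .\end{aligned}\tag{2.4}$$

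*Proof.* The optimality conditions in (1.3) and the identity $x_n-z_n=\psi(x_n-z_{n+1})$ give

$$\begin{aligned}g(x_{n+1})-g(x)&\le\tau_n^{-1}\langle x_{n+1}-z_{n+1},x-x_{n+1}\rangle+\langle y_n,K(x-x_{n+1})\rangle,\\ g(x_n)-g(x_{n+1})&\le\psi\tau_{n-1}^{-1}\langle x_n-z_{n+1},x_{n+1}-x_n\rangle+\langle y_{n-1},K(x_{n+1}-x_n)\rangle,\\ f(w_n)-f(w)&\le\langle y_n,w_n-w\rangle .\end{aligned}$$

Add these inequalities and use $Kx_n-w_n=(y_n-y_{n-1})/\sigma_{n-1}$. After expanding the inner products into squares, the left side of (2.4) is at most

$$\begin{aligned}&\tfrac12\big(\|z_{n+1}-x\|^2-\|x_{n+1}-x\|^2-\|x_{n+1}-z_{n+1}\|^2\big)\\&+\tfrac{\psi\delta_n}2\big(\|x_{n+1}-z_{n+1}\|^2-\|x_n-z_{n+1}\|^2-\|x_{n+1}-x_n\|^2\big)\\&+\tfrac{r_n}2\big(\|y_{n-1}-y\|^2-\|y_n-y\|^2-\|y_n-y_{n-1}\|^2\big)+\tau_n\langle y_n-y_{n-1},K(x_n-x_{n+1})\rangle .\end{aligned}$$

The last term is at most $\frac{r_n}2\|y_n-y_{n-1}\|^2+\frac16\|x_{n+1}-x_n\|^2$, and it is absorbed because $\psi\delta_n\ge3/8$. Finally, substitute

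$$\|x_{n+1}-x\|^2=\tfrac1\theta\|z_{n+2}-x\|^2-\tfrac{1-\theta}\theta\|z_{n+1}-x\|^2+\tfrac1\psi\|x_{n+1}-z_{n+1}\|^2$$

and use $\psi\delta_n\le\psi\le1+1/\psi$. □

For a problem in $\mathcal G(\gamma)$, define

$$D_n:=\beta\|z_{n+1}-\bar x\|^2,\qquad h_n:=\frac\theta2\min\Big\{\gamma\tau_n,\frac38\Big\},$$

$$V_n:=D_n+\frac{r_n}2\|y_{n-1}-\bar y\|^2,\qquad H_n:=\frac{D_{n+1}}{r_n}+\frac12\|y_n-\bar y\|^2 .$$

**Lemma 2.4.** *Under (2.3), we have $V_{n+1}\le r_nH_n$ for $n\ge0$, and*

$$r_nH_n\le V_n-h_nD_n\quad(n\ge1),\qquad H_0\le C_\psi\Big(M^2+\frac{\|\bar x\|^2}{L^2\tau_0^2}\Big). \tag{2.5}$$

*Proof.* The first claim holds because $r_{n+1}\le r_n$. Apply (2.4) at the saddle point, and use (2.1) together with

$$\frac{\gamma\tau_n}2\|x_n-\bar x\|^2+\frac3{16}\|x_n-z_{n+1}\|^2\ge\frac14\min\Big\{\gamma\tau_n,\frac38\Big\}\|z_{n+1}-\bar x\|^2=h_nD_n.$$

This proves the first inequality in (2.5).

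Since $x_1=\mathrm{Prox}_{\tau_0g}(0)$ and $\bar x=\mathrm{Prox}_{\tau_0g}(\bar x-\tau_0K^\top\bar y)$, nonexpansiveness gives $\|x_1-\bar x\|\le\|\bar x\|+\tau_0LM$. The same bound holds for $\|z_2-\bar x\|$, because $z_2=\theta x_1$. This bounds $H_0$. □

## 3 The price for general $f$

### 3.1 A lower bound for all oblivious methods

The hard problem has a soft variable and a stiff variable sharing one constraint. An oblivious method that is accurate when only the stiff variable is present must overreact in that variable for some coupling to the soft one.

**Theorem 3.1.** *Every oblivious method with $N$ iterations satisfies $\pi_N(\gamma)\ge1/18$ for all $\gamma>0$. If $0<\gamma_-\le\gamma_+$ and $\Gamma=\gamma_+/\gamma_-\le N^2$, then*

$$\pi_N(\gamma_-)\,\pi_N(\gamma_+)\ge2^{-16}\,\Gamma . \tag{3.1}$$

*Proof.* For $u\ge0$ and $v>0$ with $u+v\le L^2$, consider the problem in $x=(\xi,\zeta)\in\mathbb R^2$ given by

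$$g(x)=\frac{\gamma_-}2\xi^2+\frac{\gamma_+}2\zeta^2,\quad K=(\sqrt u,\sqrt v),\quad f=\iota_{\{b\}},\quad b=M\Big(\frac u{\gamma_-}+\frac v{\gamma_+}\Big). \tag{3.2}$$

Its saddle point has $\bar y=-M$ and $\bar x=M(\sqrt u/\gamma_-,\sqrt v/\gamma_+)$. Hence it belongs to $\mathcal G(\gamma_-)$.

Here $\mathrm{Prox}_{\tau g}$ is a diagonal linear map independent of $(u,v)$, and $\mathrm{Prox}_{\sigma f^*}(y)=y-\sigma b$. By induction over the operations, every computed element of $\mathbb R$ has the form $bF_0(u,v)$, and every computed element of $\mathbb R^2$ has the form

$$b\big(\sqrt u\,F_1(u,v),\ \sqrt v\,F_2(u,v)\big),$$

where the $F_i$ are polynomials. Only multiplication by $K$ can raise their degree, and it does so by at most one. Thus $\hat\zeta=b\sqrt vF(u,v)$ with $\deg F\le N$. Consequently,

$$\hat\zeta-\bar\zeta=\frac{M\sqrt v}{\gamma_+}G_v(u),\qquad G_v(u):=(\Gamma u+v)F(u,v)-1 .$$

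A finite error requires $\hat w=b$. In that case $\mathcal L(\hat x,\hat w,\bar y)-\Phi^*=g(\hat x-\bar x)$, so (2.1) gives

$$\mathcal E(\hat x,\hat w)\ge\frac{M^2v}{2\gamma_+}G_v(u)^2. \tag{3.3}$$

When $u=0$, the first coordinate of every computed primal vector vanishes. The run and its error are then the same as for $g=\gamma_+\|\cdot\|^2/2$, and that problem belongs to $\mathcal G(\gamma_+)$.

Write $\pi_\pm=\pi_N(\gamma_\pm)$. The constraint violation at $u=0$ yields

$$|v(vF(0,v)-1)|\le\pi_+L^2/N^2\qquad\text{for }0\le v\le L^2 .$$

The polynomial on the left has degree at most $3N$ and derivative $-1$ at zero. Lemma 2.2 gives $\pi_+\ge1/18$. Since this argument applies to any value of $\gamma_+$, the first assertion follows.

In proving (3.1), we may therefore assume that $\pi_-<\infty$ and $128\pi_+\le\Gamma$. Fix

$$v=8\pi_+L^2/N^2\le L^2/16 .$$

By (3.3), the guarantees on $\mathcal G(\gamma_+)$ and $\mathcal G(\gamma_-)$ imply, respectively,

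$$|G_v(0)|\le\frac12,\qquad |G_v(u)|\le\frac12\sqrt{\frac{\Gamma\pi_-}{\pi_+}}\quad\text{for }0\le u\le\frac{L^2}2 .$$

On the other hand, the definition of $G_v$ forces $G_v(-v/\Gamma)=-1$.

Apply Lemma 2.2 with $d=2N$, $a=L^2/2$ and $h=v/\Gamma$. Then $2d^2h/a=128\pi_+/\Gamma\le1$. Since $e^t-1\le2t$ on $[0,1]$, we obtain

$$\frac12\le|G_v(-v/\Gamma)-G_v(0)|\le\frac12\sqrt{\frac{\Gamma\pi_-}{\pi_+}}\cdot\frac{256\,\pi_+}\Gamma .$$

This is (3.1). □

In particular, suppose a family of oblivious methods has worst-case error at most $C(\gamma)L^2M^2/N^2$ on $\mathcal G(\gamma)$ for each $\gamma$ and all large $N$. Taking $\gamma_+=1$ gives

$$C(\gamma)\ge\frac{2^{-16}}{C(1)\,\gamma^{2}}\qquad(0<\gamma\le1), \tag{3.4}$$

whereas a tuned method has $C(\gamma)=\mathcal O(1/\gamma)$.

### 3.2 A matching GRPDA

The following primal stepsizes first decrease like $1/(\gamma_-n)$, then decrease almost linearly, and finally stay constant.

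**Algorithm 3.2** (GRPDA for $\gamma\in[\gamma_-,\gamma_+]$)**.**

**Step 0.** Given $N\ge2n_0\sqrt\Gamma$, set $m=\lfloor N/2\rfloor$, $S=m+n_0$ and $a=32/(\theta\gamma_-)$. Define

$$\tau_n=a\Big(\frac1{\min\{n,m\}+n_0}-\frac{1-\Gamma^{-1/2}}S\Big),\qquad\sigma_n=\frac1{3L^2\tau_{n+1}} .$$

**Step 1.** Perform $N$ iterations of (1.3).

**Step 2.** Return the arithmetic mean $(\hat x,\hat w)$ of $(x_n,w_n)$ over $m<n\le N$.

**Lemma 3.3.** *Consider a problem in $\mathcal G(\gamma)$. Assume (2.3), and let $\tau_n$ be constant for $m<n\le N$, where $m=\lfloor N/2\rfloor$. Suppose that $1\le k\le m+1$ and*

$$1-\delta_n^2\le h_n\qquad\text{for }1\le n<k. \tag{3.5}$$

*Then the mean in Step 2 satisfies*

$$\mathcal E(\hat x,\hat w)\le C_\psi\frac{\tau_k^2}{N\tau_N}\Big(L^2M^2+\frac{\|\bar x\|^2}{\tau_0^2}\Big).$$

*Proof.* Divide the first inequality in (2.5) by $r_n=\delta_n^2r_{n-1}$. With (3.5), this gives $H_n\le H_{n-1}$ for $1\le n<k$. Since $V_n$ is nonincreasing by Lemma 2.4,

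$$V_{m+1}\le V_k\le r_{k-1}H_0\le\tfrac{64}9r_kH_0 .$$

Sum (2.4) over $m<n\le N$ with $(x,w)=(\bar x,\bar w)$ and $\|y\|\le2M$. By convexity,

$$(N-m)\tau_N\big(\mathcal L(\hat x,\hat w,y)-\Phi^*\big)\le D_{m+1}+\frac{r_N}2\|y_m-y\|^2\le2V_{m+1}+9r_kM^2 .$$

Maximizing over $y$ bounds the quantity $\Delta:=\Phi(\hat x,\hat w)-\Phi^*+2M\|K\hat x-\hat w\|$. The last inequality in (2.1) gives $\mathcal E(\hat x,\hat w)\le2\Delta$. The bound on $H_0$ in (2.5) completes the proof. □

**Theorem 3.4.** *Algorithm 3.2 satisfies $\pi_N(\gamma)\le C_\psi\sqrt\Gamma$ for every $\gamma\in[\gamma_-,\gamma_+]$. Hence, for $N\ge2n_0\sqrt\Gamma$,*

$$2^{-8}\sqrt\Gamma\le\inf_{\text{oblivious methods}}\ \sup_{\gamma\in[\gamma_-,\gamma_+]}\pi_N(\gamma)\le C_\psi\sqrt\Gamma .$$

*Proof.* The lower bound is Theorem 3.1. For the upper bound, note that $S\ge2n_0$ and $S\ge N/2\ge n_0\sqrt\Gamma$.

For $0\le n\le m$, write $s=n+n_0$ and

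$$\tau_n=\frac{a\chi(s)}s,\qquad\chi(s):=1-(1-\Gamma^{-1/2})\frac sS .$$

The concave function $s\chi(s)$ is at least $n_0/2$ at both endpoints of $[n_0,S]$, and hence on the whole interval. For $1\le n\le m$ we have $0\le\tau_{n-1}-\tau_n\le2a/s^2$. Therefore

$$1-\delta_n^2\le\frac4{s\chi(s)}\le\frac8{n_0}\le\frac{3\theta}{16}.$$

In particular, (2.3) holds. Moreover, $\theta\gamma\tau_n/2=16(\gamma/\gamma_-)\chi(s)/s$. So the inequality in (3.5) holds whenever $\chi(s)\ge\frac12\sqrt{\gamma_-/\gamma}$.

Let $k$ be the first index in $\{1,\dots,m\}$ at which this last condition fails, and let $k=m+1$ if there is none. In the first case $\chi(k+n_0)<1/2$, which forces $k+n_0>S/2$. In the second case $\tau_k=\tau_N=a/(\sqrt\Gamma S)$. In both cases $\tau_k\le a\sqrt{\gamma_-/\gamma}/S$, so

$$\frac{\tau_k^2}{N\tau_N}\le\frac{a\gamma_-\sqrt\Gamma}{\gamma SN}\le\frac{64\sqrt\Gamma}{\theta\gamma N^2}.$$

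Finally, $\tau_0\ge a/(2n_0)\ge1/(3\gamma)$, so $\|\bar x\|/\tau_0\le3LM$. Lemma 3.3 gives the result. □

**Remark 3.5.** The exponent $2$ in (3.4) is also sharp. Fix an integer $d\ge2$, let $n_1=\lceil11d/\theta\rceil$, and run Algorithm 3.2 with

$$\tau_n=N^{d-1}\big(\min\{n,m\}+n_1\big)^{-d}.$$

These stepsizes use no information about $\gamma$. For $1\le n\le m$, we have $1-\delta_n^2\le2d/(n+n_1)\le3\theta/16$. Thus (2.3) holds, and so does the inequality in (3.5) as long as $(n+n_1)^{d-1}\le\theta\gamma N^{d-1}/(4d)$.

Choosing $k$ as above gives $\tau_k\le C\max\{1,\gamma^{-d/(d-1)}\}/N$, where $C$ depends only on $\psi$ and $d$. Also $\tau_0\to\infty$ as $N\to\infty$. By Lemma 3.3, for each $\gamma>0$ and all large $N$, the error is at most

$$C'\max\{1,\gamma^{-2d/(d-1)}\}\,L^2M^2/N^2,$$

where $C'$ also depends only on $\psi$ and $d$.

## 4 The price for Lipschitz $f$

If $f$ is $M$-Lipschitz, then $\|y_n\|\le M$ for all $n$, because $y_0=0$ and $y_n\in\partial f(w_n)$ for $n\ge1$. Problem (3.2) is no longer admissible, and the price becomes much smaller. We prove lower bounds for $\mathcal P(\hat x)-\Phi^*$ and upper bounds for $\mathcal E(\hat x,\hat w)$, so the results of this section hold for both measures.

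### 4.1 Lower bounds for stable stepsizes

**Definition 4.1.** A finite or infinite sequence of positive stepsizes is *$\kappa$-stable* if

$$L^2\sum_{s\le k<n\le t}\sigma_k\tau_n\le\kappa(t-s)^2\qquad\text{for all indices }s<t. \tag{4.1}$$

This holds whenever $\sigma_k\tau_nL^2\le\kappa$ for all $k<n$. It therefore covers the accelerated stepsizes in [5, 7], as well as (2.3).

The condition is also necessary for a basic form of stability. Run (1.3) on the scalar problem $g=0$, $f=\iota_{\{0\}}$, $K=\lambda$, starting at index $s$ from $z_{s+1}=1$ and $y_s=0$. Then

$$z_{t+2}=1-\theta\lambda^2\sum_{s\le k<n\le t}\sigma_k\tau_n+\mathcal O(\lambda^4)$$

is a polynomial of degree at most $t-s$ in $\lambda^2$. If $|z_{t+2}|\le C$ for all $s<t$ and $\lambda\in[0,L]$, then Lemma 2.2 gives (4.1) with $\kappa=2C/\theta$.

Our lower bounds apply to all iterations of the form

$$\begin{aligned}x_{n+1}&=\mathrm{Prox}_{\tau_ng}(z_{n+1}-\tau_nK^\top y_n),&& z_{n+1}\in\mathrm{conv}\{x_0,\dots,x_n\},\\ y_{n+1}&=\mathrm{Prox}_{\sigma_nf^*}(y_n+\sigma_nKx'_{n+1}),&& x'_{n+1}=x_{n+1}+\eta_n(x_{n+1}-x_n),\end{aligned}\tag{4.2}$$

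with $x_0=0$, $y_0=0$, $\eta_n\in[0,1]$ and predetermined stepsizes. These include GRPDA and the Chambolle–Pock method. For a run of $N$ iterations and $0\le t\le N-1$, put

$$A_t:=\sum_{k=0}^{t-1}\sigma_k,\qquad B_t:=\sum_{n=t+1}^{N-1}\tau_n .$$

The next example requires a large sum of dual steps *followed by* a large sum of primal steps.

**Lemma 4.2.** *If $8\gamma B_t\le1$, there is a problem in $\mathcal G^{\rm Lip}(\gamma)$ with $p=q=2$ on which every $x\in\mathrm{span}\{x_1,\dots,x_N\}$ satisfies*

$$\mathcal P(x)-\Phi^*\ge\frac{3M^2}{128}\min\Big\{\frac1{A_t},\frac{L^2}{4\gamma}\Big\},$$

*where $1/0=\infty$.*

*Proof.* Let $\mu=M/4$, $\lambda=\min\{\sqrt{\gamma/A_t},L/2\}$ and $d=\lambda\mu/\gamma$. For $x=(\xi,\zeta)$, define

$$g(x)=\lambda\mu\xi+\frac\gamma2\|x\|^2+\iota_{[0,d]^2}(x),\qquad Kx=\lambda(-\xi,\ \xi-\zeta),$$

$$f(w)=3\mu\,(w^{(1)}+\lambda d)_++\mu\,(w^{(2)}-\lambda d/2)_+ .$$

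Then $\|K\|\le2\lambda\le L$, the function $f$ is $M$-Lipschitz, and $\|\bar x\|\le\sqrt2d\le LM/\gamma$. With $\Pi$ denoting projection, (4.2) becomes

$$\begin{aligned}\xi_{n+1}&=\Pi_{[0,d]}\frac{z_{n+1}^{(1)}+\tau_n\lambda(y_n^{(1)}-y_n^{(2)}-\mu)}{1+\gamma\tau_n},& y_{n+1}^{(1)}&=\Pi_{[0,3\mu]}\big(y_n^{(1)}+\sigma_n\lambda(d-\xi'_{n+1})\big),\\ \zeta_{n+1}&=\Pi_{[0,d]}\frac{z_{n+1}^{(2)}+\tau_n\lambda y_n^{(2)}}{1+\gamma\tau_n},& y_{n+1}^{(2)}&=\Pi_{[0,\mu]}\big(y_n^{(2)}+\sigma_n\lambda(\xi'_{n+1}-\zeta'_{n+1}-d/2)\big).\end{aligned}$$

For $n\le t$, induction gives $y_n^{(1)}\le\lambda dA_n\le\mu$, $y_n^{(2)}=0$ and $x_{n+1}=0$. Each later step increases the running maximum of $\xi$ by at most $2\lambda\mu\tau_n$. Hence, for all $n\le N$,

$$0\le\xi_n\le2\lambda\mu B_t\le d/4,\qquad \xi'_n\le d/2 .$$

A second induction now shows that $y_n^{(2)}=\zeta_n=0$ for all $n\le N$. So every point in the span of the iterates has $\zeta=0$.

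Outside $[0,d]^2$ we have $\mathcal P=+\infty$. On this square,

$$\mathcal P(x)/\gamma=3d^2-2d\xi+d(\xi-\zeta-d/2)_++(\xi^2+\zeta^2)/2 .$$

For $\zeta=0$ this expression is nonincreasing in $\xi\in[0,d]$, so it is at least $2d^2$. At $(d,d/2)$ it equals $13d^2/8$. The residual is therefore at least $3\gamma d^2/8=3M^2\lambda^2/(128\gamma)$. □

Stability forces different moduli to be served by essentially different parts of the run. The resulting inequality resembles Kraft's inequality for code lengths.

**Theorem 4.3.** *Consider at most $N$ iterations of (4.2) with $\kappa$-stable stepsizes, and any rule for choosing $\hat x$ in the span of the primal iterates. Let $\gamma_j=2^j\gamma_0$ with $\gamma_0>0$. Then, for every finite set $J\subset\mathbb Z$,*

$$\sum_{j\in J}\pi_N^{\rm Lip}(\gamma_j)^{-1/2}\le200\sqrt\kappa+\frac{14|J|}N . \tag{4.3}$$

*Proof.* By the normalization (2.2), the bound for a shorter run implies (4.3). So assume that exactly $N$ iterations are performed.

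Let $t_j$ be the least $t$ with $8\gamma_jB_t\le1$. It exists because $B_{N-1}=0$. The sequence $(t_j)$ is nondecreasing, and it vanishes for all sufficiently negative $j$. Put

$$\nu_j:=L\sqrt{A_{t_j}/\gamma_j},\qquad a_i:=A_{t_i}-A_{t_{i-1}} .$$

Lemma 4.2 gives

$$\pi_N^{\rm Lip}(\gamma_j)^{-1/2}\le7(\nu_j+2)/N. \tag{4.4}$$

If $a_i>0$, then $t_i\ge1$, and the minimality of $t_i$ gives

$$\sum_{n=t_i}^{t_{i+1}}\tau_n=B_{t_i-1}-B_{t_{i+1}}>\frac1{8\gamma_i}-\frac1{16\gamma_i}=\frac1{16\gamma_i}.$$

Every dual step counted in $a_i$ precedes these primal steps. Applying (4.1) between $t_{i-1}$ and $t_{i+1}$, we obtain

$$L\sqrt{a_i/\gamma_i}\le4\sqrt\kappa\,(t_{i+1}-t_{i-1}).$$

This also holds when $a_i=0$. Since $A_{t_j}=\sum_{i\le j}a_i$ and the square root is subadditive,

$$\sum_j\nu_j\le\sum_j\sum_{i\le j}2^{-(j-i)/2}L\sqrt{a_i/\gamma_i}\le\frac{8\sqrt\kappa N}{1-2^{-1/2}}\le28\sqrt\kappa N .$$

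Summing (4.4) over $J$ proves (4.3). □

If the stepsizes cannot depend on $N$, even the exponent of the rate is lost.

**Proposition 4.4.** *Run (4.2) with one infinite $\kappa$-stable stepsize sequence and outputs $\hat x_N\in\mathrm{conv}\{x_0,\dots,x_N\}$. Suppose that $\sup_N\pi_N^{\rm Lip}(\gamma_0)<\infty$ for some $\gamma_0>0$. Then there is $\Theta>0$ such that, for every $\gamma>0$, the scalar problem $g(x)=\gamma x^2/2$, $f(w)=-Mw$, $K=L$ satisfies*

$$\mathcal P(\hat x_N)-\Phi^*\ge\frac{L^2M^2}{2\gamma}(N+1)^{-2\Theta\gamma}\qquad\text{for all }N. \tag{4.5}$$

*Proof.* Lemma 4.2 with $N=t+1$ gives $A_t\ge ct^2$ for some $c>0$ and all large $t$. Condition (4.1) between $0$ and $2t$ then gives $\sum_{n=t}^{2t}\tau_n\le4\kappa/(cL^2)$. Hence, for some $\Theta$,

$$\sum_{n<N}\tau_n\le\Theta\ln(N+1)\qquad\text{for all }N. \tag{4.6}$$

On the scalar problem, $\bar x=LM/\gamma$ and $y_n\ge-M$. Therefore $\bar x-x_{n+1}\ge(\bar x-z_{n+1})/(1+\gamma\tau_n)$. By induction,

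$$\bar x-\hat x_N\ge\bar x\prod_{n<N}(1+\gamma\tau_n)^{-1}\ge\bar x\,(N+1)^{-\Theta\gamma}.$$

Since $\mathcal P(x)-\Phi^*=\gamma(x-\bar x)^2/2$, this proves (4.5). □

The variant mentioned in [7], with $\rho$ fixed, has $\tau_n\le2\psi/(\rho L^2(n+2))$. It satisfies (4.6), and hence (4.5), with $\Theta=2\psi/(\rho L^2)$. Its rate is therefore slower than $1/N^2$ whenever $\gamma<\rho L^2/(2\psi)$.

### 4.2 A matching GRPDA

The next algorithm gives each candidate modulus $\gamma_j=2^j\gamma_0$ a block of iterations, and visits the candidates in increasing order.

**Algorithm 4.5** (GRPDA with step decay)**.**

**Step 0.** Choose integers $j_0\le j_1$ with $(j_1-j_0+1)n_0\le N/2$, and weights $\omega_{j_0},\dots,\omega_{j_1}\ge0$ with sum at most $1$. Set

$$\tilde\omega_j=\max_i\,(4/5)^{|i-j|}\omega_i,\qquad N_j=n_0+\lfloor N\tilde\omega_j/18\rfloor,\qquad T_j=\frac3{\theta\gamma_j}.$$

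Let $N'=\sum_jN_j$. Split $\{1,\dots,N'\}$ into consecutive blocks $I_{j_0},\dots,I_{j_1}$ with $|I_j|=N_j$. For $n\in I_j$, set $\tau_n=T_j/N_j$ and $\sigma_{n-1}=1/(3L^2\tau_n)$. Put $\tau_0=\tau_1$.

**Step 1.** Perform $N'$ iterations of (1.3).

**Step 2.** Return the arithmetic mean $(\hat x,\hat w)$ of $(x_n,w_n)$ over the last block.

Since $\sum_j\tilde\omega_j\le9$, we have $N'\le N$. Moreover,

$$N_j\ge N\omega_j/18,\qquad 3/4\le N_{j+1}/N_j\le4/3 . \tag{4.7}$$

Indeed, before rounding the ratio lies in $[4/5,5/4]$, and $n_0>100$. Thus (2.3) holds, and the stepsizes are $\frac13$-stable.

Let $s_j$ be the first index of $I_j$, and put $\varepsilon_j:=L^2M^2T_j/N_j^2$. By (4.7), $\varepsilon_{j+1}\le\frac89\varepsilon_j$.

The main point is that later blocks, which overestimate the modulus, do not destroy the accuracy already gained. We use the moving comparison points of Zamani and Glineur [15], applied to a suffix of the run as in [2]. Here the comparison points are infeasible for (1.2), and their constraint violation must be controlled as well.

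**Lemma 4.6.** *For a problem in $\mathcal G^{\rm Lip}(\gamma)$ and every $j\in\{j_0,\dots,j_1\}$, the output of Algorithm 4.5 satisfies*

$$\mathcal E(\hat x,\hat w)\le D_{s_j}/T_j+567\,\varepsilon_j .$$

*Proof.* Write $s=s_j$ and $t=s_{j_1}$. Define

$$R_n:=\sum_{k=n}^{N'}\tau_k,\qquad W_n:=1/R_{\min\{n+1,t\}},\qquad\alpha_n:=1-W_{n-1}/W_n .$$

The weights $W_n$ are nondecreasing, and $W_{s-1}\le1/T_j$. We have $\alpha_n=\tau_n/R_n$ for $n<t$ and $\alpha_n=0$ for $n\ge t$. For $n\in I_i$, it follows that $W_n\le2/T_i$ and $\alpha_n\le2/N_i$. In particular, $\beta\alpha_n\le3/16$.

Set $(u_{s-1},v_{s-1})=(\bar x,\bar w)$, and for $s\le n\le N'$ let

$$(u_n,v_n)=(1-\alpha_n)(u_{n-1},v_{n-1})+\alpha_n(x_n,w_n).$$

By convexity,

$$W_n\|z_{n+1}-u_n\|^2\le W_{n-1}\|z_{n+1}-u_{n-1}\|^2+W_n\alpha_n\|z_{n+1}-x_n\|^2 .$$

Apply (2.4) with $(x,w,y)=(u_n,v_n,0)$ and multiply by $W_n$. The last term of (2.4) absorbs the term containing $\alpha_n$. Summing over $s\le n\le N'$ gives

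$$\begin{aligned}\sum_nW_n\tau_n\big(\Phi(x_n,w_n)-\Phi(u_n,v_n)\big)\le{}&\frac{D_s}{T_j}+\sum_n\frac{W_nr_n}2\big(\|y_{n-1}\|^2-\|y_n\|^2\big)\\&+\sum_n\tau_n\big\langle y_n,W_n(Ku_n-v_n)\big\rangle .\end{aligned}\tag{4.8}$$

We first bound the left side from below. With $e_k:=\Phi(x_k,w_k)-\Phi^*$, convexity gives

$$W_n\big(\Phi(u_n,v_n)-\Phi^*\big)\le\sum_{k=s}^n(W_k-W_{k-1})e_k .$$

After exchanging the order of summation, the left side of (4.8) is at least

$$\sum_n\big(W_{n-1}R_n-W_nR_{n+1}\big)e_n=\frac1{N_{j_1}}\sum_{n\in I_{j_1}}e_n\ge\Phi(\hat x,\hat w)-\Phi^* .$$

We next bound the two sums on the right. For any nonnegative nondecreasing numbers $c_k,\dots,c_l$, summation by parts and $\|y_n\|\le M$ give

$$\sum_{n=k}^lc_n\big(\|y_{n-1}\|^2-\|y_n\|^2\big)\le c_lM^2,\qquad\Big\|\sum_{n=k}^lc_n(y_n-y_{n-1})\Big\|\le2c_lM. \tag{4.9}$$

On $I_i$, the sequence $W_nr_n/2$ is nondecreasing and at most $3L^2T_i/N_i^2$. So the first sum on the right of (4.8) is at most $3\sum_{i\ge j}\varepsilon_i$.

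For the second sum, the dual update gives

$$W_n(Ku_n-v_n)=\sum_{k=s}^nc_k(y_k-y_{k-1}),\qquad c_k:=\frac{W_k-W_{k-1}}{\sigma_{k-1}} .$$

Here $c_k=3L^2\tau_k^2W_kW_{k-1}$ for $k<t$, and $c_k=0$ for $k\ge t$. On each $I_i$, this sequence is nondecreasing and at most $12L^2/N_i^2$. Applying (4.9) block by block, we bound the second sum by

$$\sum_{l=j}^{j_1}T_l\sum_{i=j}^l\frac{24L^2M^2}{N_i^2}\le48\sum_{i\ge j}\varepsilon_i .$$

Finally, $K\hat x-\hat w=3L^2T_{j_1}(y_{N'}-y_{t-1})/N_{j_1}^2$, so $M\|K\hat x-\hat w\|\le6\varepsilon_{j_1}$. Combining these estimates with the last inequality in (2.1) yields

$$\mathcal E(\hat x,\hat w)\le D_s/T_j+63\sum_{i\ge j}\varepsilon_i .$$

The last sum is at most $9\varepsilon_j$. □

**Theorem 4.7.** *Let $j_0+\log_2N\le j\le j_1$ and $\omega_j>0$. For every $\gamma\in[\gamma_j,2\gamma_j]$, Algorithm 4.5 satisfies*

$$\pi_N^{\rm Lip}(\gamma)\le C_\psi\,\omega_j^{-2}.$$

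*Proof.* Since $\|y_{n-1}-\bar y\|\le2M$, Lemma 2.4 gives

$$V_{n+1}\le(1-h_n)V_n+2h_nr_nM^2 .$$

Let $i<j$. On $I_i$, both $h_n$ and $r_n$ are constant, and

$$N_ih_n=\tfrac\theta2\min\{\gamma T_i,\,3N_i/8\}\ge3 .$$

Hence $V_{s_{i+1}}\le e^{-3}V_{s_i}+2r_{s_i}M^2$. Since $r_{s_i}/r_{s_{i+1}}\le64/9$, the numbers $F_i:=V_{s_i}/r_{s_i}$ satisfy

$$F_{i+1}\le F_i/2+15M^2 .$$

Because $\tau_0=\tau_1$, we have $F_{j_0}=H_0$. Furthermore,

$$\frac{\|\bar x\|}{\tau_0}\le\frac{LMN}{\gamma_jT_{j_0}}\le LM\,N\,2^{j_0-j}\le LM .$$

Thus (2.5) gives $F_j\le H_0+30M^2\le C_\psi M^2$. It follows that $D_{s_j}/T_j\le r_{s_j}F_j/T_j\le C_\psi\varepsilon_j$. By Lemma 4.6 and (4.7),

$$\mathcal E(\hat x,\hat w)\le C_\psi\varepsilon_j\le C_\psi\frac{L^2M^2}{\gamma\,\omega_j^2N^2}.\qquad\square$$

**Corollary 4.8.** *Consider GRPDA with predetermined stepsizes, which may depend on $N$, and with $\hat x$ in the span of the primal iterates.*

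(i) *Let $(\pi_j)_{j\in\mathbb Z}$ be positive numbers. There exist constants $\kappa,C$ and, for all large $N$, such methods with $\kappa$-stable stepsizes satisfying*

$$\limsup_{N\to\infty}\pi_N^{\rm Lip}(2^j)\le C\pi_j\quad\text{for all }j\in\mathbb Z$$

*if and only if $\sum_j\pi_j^{-1/2}<\infty$.*

(ii) *Let $\kappa\ge1/3$ and $k=1+\lfloor\log_2\Gamma\rfloor$, and suppose that $N\ge2n_0(k+\lceil\log_2N\rceil)$. Then*

$$\frac{k^2}{(200\sqrt\kappa+14)^2}\le\inf\ \sup_{\gamma\in[\gamma_-,\gamma_+]}\pi_N^{\rm Lip}(\gamma)\le C_\psi k^2,$$

*where the infimum is over all such methods with $\kappa$-stable stepsizes.*

*Proof.* For (i), take $\gamma_0=1$. Necessity follows by letting $N\to\infty$ in (4.3) and then exhausting $\mathbb Z$ by finite sets. For sufficiency, apply Theorem 4.7 with $j_1=-j_0=\lfloor\sqrt N\rfloor$ and $\omega_j=\pi_j^{-1/2}/\sum_i\pi_i^{-1/2}$.

For (ii), take $\gamma_0=\gamma_-$ and $J=\{0,\dots,k-1\}$. The lower bound follows from (4.3). For the upper bound, apply Theorem 4.7 with $j_0=-\lceil\log_2N\rceil$ and $j_1=k-1$, taking $\omega_j=1/k$ on $J$ and $\omega_j=0$ elsewhere. □

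For example, the asymptotic price $(2+|j|)^2\ln^{2+\epsilon}(2+|j|)$ at $\gamma=2^j$ is attainable up to a constant for every $\epsilon>0$, but not for $\epsilon=0$.

## 5 Conclusions

The accelerated rates of [7] can be obtained without knowing the strong convexity modulus if the stepsizes may depend on the number of iterations, but the constants must deteriorate. For general $f$ and large $N$, uncertainty by a factor $\Gamma$ costs a factor of order $\sqrt\Gamma$, and GRPDA is optimal up to a constant among all oblivious full-splitting methods. For Lipschitz $f$, bounded dual iterates allow a single run to keep the accuracy gained at the correct scale. The optimal cost among stable stepsizes is then of order $\log^2\Gamma$.

The lower bounds for Lipschitz $f$ are proved only for iterations of the form (4.2) with stable stepsizes. Whether an inequality like (4.3) holds for every oblivious method remains open.
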